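# STABILITY UNDER PERTURBATIONS OF WEAKLY CONTROLLED LONG-RUN AVERAGE PROBLEMS IS EQUIVALENT TO HYPERBOLICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long-run average optimal control problems in which the control enters the dynamics only through a perturbation of size $\varepsilon$. The unperturbed vector field is assumed to have a Hölder continuous derivative, and its maximal invariant set in the state constraint is assumed to be nonempty and interior. We prove that the optimal value changes by $O(\varepsilon)$ for every Lipschitz controlled perturbation and every Lipschitz cost if and only if the unperturbed chain recurrent set is hyperbolic. Equilibria are allowed, and no uniformity in the cost or in the perturbation is assumed. If there are at most countably many equilibria and closed orbits, it suffices to test one perturbation against the costs whose unperturbed averages all vanish. The latter statement is false for vector fields that are only $C^1$.

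*2020 Mathematics Subject Classification.* 49K40, 37D20, 37C50, 93C73.

*Key words and phrases.* Long-run average cost, stability under perturbations, hyperbolicity, invariant measures.

## 1. Introduction

Let a weakly controlled system
$$y'(t)=f(y(t))+\varepsilon f_1(u(t),y(t)),\qquad \varepsilon\ge 0, \tag{1.1}$$
be given in $\mathbf R^m$, with measurable controls taking values in a compact metric space $U$. A control and a corresponding solution form an *admissible pair* if
$$y(t)\in Y\qquad\forall t\ge0, \tag{1.2}$$
where $Y$ is compact. The long-run average optimal control problem is
$$G^*(\varepsilon)\stackrel{def}{=}\inf_{(u(\cdot),y(\cdot))}\ \liminf_{T\to\infty}\frac1T\int_0^Tq(u(t),y(t))\,dt . \tag{1.3}$$
The infimum is over admissible pairs, and it is $+\infty$ if there are none. The functions $f_1$ and $q$ are continuous, and Lipschitz in $y$ uniformly in $u$. The *reduced system* $y'=f(y)$ is subject to the following standing assumption.

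**Assumption A.** The Jacobian $A=Df$ is locally Hölder continuous with an exponent $\theta\in(0,1]$. The set $S$ of points whose entire orbits lie in $Y$ is nonempty and is contained in the interior of $Y$.

Gaitsgory, Mammadov and Manic [8] gave the name *stability under perturbations* to the estimate
$$|G^*(\varepsilon)-G^*(0)|\le L\varepsilon\qquad\forall\varepsilon\in[0,\bar\varepsilon). \tag{1.4}$$
They proved it when the reduced system is itself controlled and its convexified velocity sets contain a fixed ball about the origin. We determine when (1.4) holds at the opposite extreme, where the reduced system has no control with which to compensate for the perturbation. Reduced systems that depend on the control are not treated here.

Our main result (Theorem 3.1) is that, under Assumption A, *the estimate (1.4) holds for all $U$, $f_1$ and $q$ if and only if the chain recurrent set of the reduced system is hyperbolic*. The constants $L$ and $\bar\varepsilon$ may depend on the data in any way. For a flow on a closed manifold, this hyperbolicity condition is Axiom A without cycles.

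Sufficiency is essentially classical shadowing theory (see [15], and [12] for the continuity of invariant measures). The new part is necessity. The closest earlier results derive hyperbolicity from control of individual orbits. They assume conjugacies with nearby systems [7, 9, 10], or Lipschitz shadowing of periodic pseudo-orbits [14, 15]. The estimate (1.4) supplies no correspondence between orbits, and large displacements are compatible with it if they are rare.

Another related line of work concerns the dual of the linear programming form of (1.3), whose solutions are known as auxiliary functions [18] or sub-actions. Hyperbolicity yields Lipschitz dual solutions [3, 17], and a Lipschitz dual solution yields the lower estimate in (1.4). We do not assume that any dual solution exists.

The argument has three stages. First, we test (1.4) on costs concentrated near orbit arcs, and obtain a bound on the *mean* of a hyperbolicity constant with respect to every ergodic measure. Second, we show that such a bound forces the constant to be bounded. Third, we exclude chain recurrent points that the invariant measures do not see. The second stage uses no continuous invariant splitting, in contrast to [2]. Note that a uniform gap in the Lyapunov exponents would not be enough for it [4]. We borrow the idea of selecting close returns from the ergodic closing lemma [13], closing at good times from Katok [11], and exponential weights from Agmon [1].

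Section 2 contains the passage from mean bounds to uniform bounds (Theorem 2.2), which makes no reference to (1.3). Section 3 contains the main theorem, a corollary, and examples showing the role of the hypotheses. Four propositions used there are proved in Section 4.

We end this section with notation. Changing $f$ away from $Y$, we assume that it has compact support. Its flow is $\varphi_t$, and we write $y(t)=\varphi_t(y)$. The letters $C,c$ denote positive constants that may change from line to line. We denote by $W$ the set of invariant probability measures on $S$, and by $\Lambda$ the closure of the union of the supports of the ergodic ones. It is standard that
$$G^*(0)=\min_{\mu\in W}\int\bar q\,d\mu,\qquad \bar q(y)=\min_{u\in U}q(u,y).$$

An *$\varepsilon$-trajectory* is a Lipschitz curve $x$ in $Y$ with $|x'-f(x)|\le\varepsilon$ a.e. A periodic one, possibly constant, is an *$\varepsilon$-cycle*, and $\langle q\rangle_x$ is the average of $q$ along it. The *chain recurrent set* $R$ consists of the limits of points of $\varepsilon$-cycles as $\varepsilon\to0$. It is compact and invariant, and $\Lambda\subset R\subset S$.

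A compact invariant set is *hyperbolic* if it consists of finitely many hyperbolic equilibria and a compact set without equilibria that has a uniformly hyperbolic splitting $E^s\oplus\mathbf Rf\oplus E^u$. An equilibrium is *degenerate* if $\det A=0$ there. A fixed point of a map is degenerate if the derivative has the eigenvalue 1. A closed orbit is degenerate if this is so for its first return map.

For $\tau>0$, we denote by $\chi$ a smooth radial function with values in $[0,1]$, supported in the open unit ball, equal to 1 near the origin, and satisfying
$$|z|\,|\nabla\chi(z)|\le\tau . \tag{1.5}$$
It exists because $\int_0^1dr/r=\infty$, and it satisfies $|\chi(z)-\chi(z')|\le\tau\,|\log(|z|/|z'|)|$. Finally, $\psi\ge0$ is a fixed smooth function with support in $[1/4,3/4]$ and integral 1.

## 2. Perturbation analysis of the adjoint equation

Let $x$ be a Lipschitz curve in $Y$ defined on an interval or a circle $I$. A *test function* is a compactly supported $p\in H^1(I;\mathbf R^m)$ that vanishes at the endpoints of $I$, if there are any. Put
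$$\mathcal Dp=\big(p'+A(x)^Tp,\ \ p\cdot f(x)\big).$$

**Definition 2.1.** For $y\in S$, the *regularity constant* $B(y)$ is the least number in $[1,\infty]$ such that
$$|p(0)|\le B(y)\|\mathcal Dp\|_2 \tag{2.1}$$
for all test functions along the orbit $y(t)$, $t\in\mathbf R$.

The function $B$ is a supremum of continuous functions, so it is lower semicontinuous. By Gronwall's inequality,
$$B(y(t))\le CB(y),\qquad |t|\le1. \tag{2.2}$$

This section is devoted to the following result.

**Theorem 2.2.** *Suppose that there are $\nu\in(0,1]$ and $L_1<\infty$ such that $\int B^\nu d\mu\le L_1$ for every ergodic $\mu\in W$. Then $B$ is bounded on $\Lambda$.*

We prove it after three auxiliary statements.

**Definition 2.3.** Let $\beta:I\to[1,\infty)$ be measurable and locally bounded, and let $d$ be the distance on $I$ with length element $\beta^{-2}dt$. We call $\beta$ a *gauge* for $x$ if, for every $t$, the inequality $|p(t)|\le\beta(t)\|\mathcal Dp\|_2$ holds for all test functions supported in $I_t=\{s:d(s,t)\le64\}$.

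**Lemma 2.4.** *Let $\beta$ be a gauge and let $E_t(s)=e^{-d(s,t)/64}$. Then every test function satisfies*
$$|p(t)|\le7\beta(t)\|E_t\mathcal Dp\|_2 .$$

*Proof.* Put $h=|p|/\beta$. Apply the definition at $s$ to the function $(1-d(\cdot,s)/64)_+\,p$. This gives
$$h(s)\le\|\mathcal Dp\|_{L^2(I_s)}+32^{-1/2}\sup_{I_s}h .$$
Since $E_t(s)\le3E_t$ on $I_s$, the finite number $H=\sup E_th$ satisfies $H\le3\|E_t\mathcal Dp\|_2+3H/\sqrt{32}$. The claim follows. □

**Proposition 2.5.** *Let $I$ be a circle or a compact interval, of length at least 1, and let $\beta$ be a gauge for $x$. Let $I_0\subset I$ be nonempty, put $\omega=e^{-d(\cdot,I_0)/128}$, and suppose that $\beta^5\omega^\theta\le K$. Let $h(t,v,\alpha)$ be measurable in $t$. Suppose that on $\{|v|+|\alpha|\le1\}$ both its norm and its Lipschitz constant in $(v,\alpha)$ are at most $\delta\omega(t)\beta(t)^{-3}$. If $\delta\le\delta_0(K)$, there are a Lipschitz $v$ and a measurable scalar $\alpha$ on $I$ such that*
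$$v'=(1+\alpha)f(x+v)-f(x)+h(t,v,\alpha),\qquad |v|+|\alpha|\le C\delta\beta\omega . \tag{2.3}$$

*Proof.* We first solve the linear equation
$$v'=A(x)v+\alpha f(x)+w. \tag{2.4}$$
Divide $I$ into intervals $J_j$ with lengths in $[1/2,1]$ and choose $t_j\in J_j$. Put $E_j=E_{t_j}$, $w_j=w1_{J_j}$ and $m_j=\int\beta|w_j|$.

By Lemma 2.4, $\|E_j\mathcal Dp\|_2$ is a Hilbert norm on test functions, and the functional $p\mapsto-\int w_j\cdot p$ has norm at most $Cm_j$. Let $p_j$ be its Riesz representative, and put $(v_j,\alpha_j)=E_j^2\mathcal Dp_j$. The identity defining $p_j$ is the weak form of (2.4) with $w=w_j$.

The $L^2$ norm of $(v_j,\alpha_j)$ on $J_i$ is at most $CE_j(t_i)m_j$, so (2.4) gives $|v_j|\le CE_jm_j$. Since $E_j(t)E_t\le E_j$, Lemma 2.4 gives $|p_j|\le C\beta E_j^{-1}m_j$, and hence $|\alpha_j|\le C\beta E_jm_j$. Summing over $j$, we obtain a solution of (2.4) that depends linearly on $w$ and satisfies
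$$|v(t)|+|\alpha(t)|\le C\beta(t)\int E_t\,\beta|w|\,ds\le C\beta(t)\omega(t)\,\|\beta^3w/\omega\|_\infty .$$
The last step uses $\omega(s)\le\omega(t)e^{d(s,t)/128}$.

Equation (2.3) is (2.4) with $w=h+\mathcal R$, where
$$\mathcal R=(1+\alpha)\big(f(x+v)-f(x)\big)-A(x)v .$$
On the set $|v|+|\alpha|\le r\le1$, the remainder $\mathcal R$ has Lipschitz constant at most $Cr^\theta$, and it vanishes at the origin. Use the norm $\|(|v|+|\alpha|)/(\beta\omega)\|_\infty$. On a ball of radius $C\delta$, the resulting fixed point map has Lipschitz constant at most $CK(\delta^\theta+\delta)$. For small $\delta$ it is a contraction of this ball. □

When $|\alpha|\le1/2$, the factor $1+\alpha$ is removed by passing to the time $\int(1+\alpha)dt$. We call this the *change of time*.

**Lemma 2.6.** (i) *For every $N$ there is $\delta>0$ with the following property. Let $y\in S$, and let $|x(s)-y(s-t)|\le\delta$ on an interval $J\ni t$ of length at most $N$. Then $|p(t)|\le2B(y)\|\mathcal Dp\|_2$ for all test functions along $x$ supported in $J$.*

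(ii) *Let $B\le\beta_0$ on a compact invariant set $S'\subset S$. There is $\delta_1>0$ such that $2\beta_0$ is a gauge for every $\delta_1$-trajectory that stays within $\delta_1$ of $S'$ and is defined on an interval or on a sufficiently long circle.*

*Proof.* In (i), Gronwall's inequality gives $\|p\|_2\le C_N\|\mathcal Dp\|_2$, and the coefficients of $\mathcal D$ along the two curves differ by at most $C\delta^\theta$. In (ii), the intervals $I_t$ have bounded length, so (i) applies to them. □

For $F\ge0$ we use the maximal function
$$F^*(y)=\sup_{r\ge1}\frac1{2r}\int_{-r}^rF(y(t))\,dt .$$

*Proof of Theorem 2.2.* Constants may now depend on $\nu$ and $L_1$. Put $F=B^\nu$ and $\lambda=100L_1$. Call $z\in S$ *good* if $F^*(z)\le64\lambda$. By (2.2) and Chebyshev's inequality, good points satisfy
$$B(\varphi_tz)\le C(1+|t|)^{1/\nu},\qquad\Big|\int_0^tB(\varphi_sz)^{-2}ds\Big|\ge c|t|. \tag{2.5}$$

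**1. Closing at good points.** Take two orbit arcs in $S$ that have durations at least $N$ and good endpoints. Suppose that each ends within $\delta$ of the start of the other. Let $\bar x$ be their concatenation on a circle, $I_0$ the set of the two junctions, and $\varrho(t)$ the ordinary distance from $t$ to $I_0$. We claim that, for suitable fixed $N$ and $\delta$, there is a curve $\tilde x$ in $Y$, defined on this circle, with
$$\tilde x'=(1+\alpha)f(\tilde x),\qquad|\tilde x-\bar x|+|\alpha|\le\tfrac12e^{-c\varrho}. \tag{2.6}$$

Remove each jump by adding a linear function on a unit interval next to it, and call the resulting curve $x$. Put $\beta=2B(\bar x)$. By (2.5), we have $\beta\le C(1+\varrho)^{1/\nu}$ and $d(\cdot,I_0)\ge c\varrho$.

We check that $\beta$ is a gauge. If a ball $\{d(\cdot,t)\le64\}$ misses $\{\varrho\le1\}$, then $x$ is an orbit on it. Otherwise the ball lies in $\{\varrho\le N_0\}$ for a constant $N_0$. Take $N>2N_0$. Then $x$ is $C\delta$-close on the ball to the orbit through $\bar x(t)$, and Lemma 2.6(i) applies for small $\delta$.

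The function $\beta^5\omega^\theta$ is bounded by a constant. Proposition 2.5 with $h=f(x)-x'$ now gives (2.6), with $\tilde x=x+v$.

**2. Connections of bounded duration.** Partition $S$ into finitely many Borel cells of diameter at most $\delta$. Consider the ordered pairs of cells that are joined by an orbit arc of duration at least $N$ with good endpoints. Fix one such arc for each pair. Let $T_0$ bound their durations.

Let $\mu\in W$ be ergodic. For $\mu$-a.e. $y$, the averages of $F(y(t))$ over $[-r,r]$ converge to a number not exceeding $L_1$. Also, for each cell, the set of times at which $y(t)$ is a good point of that cell is either null or unbounded above. Fix such a $y$.

Suppose that the average of $F$ over $[-\ell_0,\ell_0]$ exceeds $\lambda$, where $\ell_0$ is a large constant. Then there is $\ell>\ell_0$ such that
$$\int_{-\ell}^{\ell}F(y(t))\,dt=2\lambda\ell,\qquad\int_{-r}^rF(y(t))\,dt\le2\lambda r\quad\forall r\ge\ell. \tag{2.7}$$
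For $|t|\le4\ell$, the averages centered at $t$ with radius at least $4\ell$ are at most $2\lambda$. For smaller radii, apply the Hardy–Littlewood inequality to the restriction of $F$ to $[-8\ell,8\ell]$. It shows that the times in $[-4\ell,4\ell]$ that are not good have measure at most $3\cdot16\lambda\ell/(64\lambda)<\ell$.

We can therefore choose good times $t_-\in[-4\ell,-3\ell]$ and $t_+\in[3\ell,4\ell]$ outside the null sets above. The orbit later returns to good points in the cell of $y(t_-)$. Hence one of the fixed arcs leads from the cell of $y(t_+)$ to that of $y(t_-)$. Apply Step 1 to this arc and $y([t_-,t_+])$. We obtain $\tilde x$ on a circle of length at most $8\ell+T_0$.

**3. Comparison.** Let $p$ be a test function along $y(\cdot)$ with $\|\mathcal Dp\|_2=1$. Then $|p(t)|\le B(y(t))\le C\ell^{1/\nu}$ on $[-2\ell,2\ell]$. By (2.7), each of the intervals $\pm[\ell,2\ell]$ has measure at least $c\ell$ with respect to $B^{-2}dt$.

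Multiply $p$ by the cutoff that equals 1 on $[-\ell,\ell]$, vanishes outside $[-2\ell,2\ell]$, and is linear in $\int B^{-2}dt$ in between. This increases $\|\mathcal Dp\|_2$ by at most $C\ell^{-1/2}$. After the change of time, regard the product as a test function along $\tilde x$. On its support $\varrho\ge\ell$. By (2.6) and the Hölder continuity of $A$, the norm changes by at most $Ce^{-c\ell}\ell^{1/\nu+1/2}$.

It follows that $B(\tilde x(t))\ge B(y(t))/2$ for $|t|\le\ell$, if $\ell_0$ is large. The periodic solution $\tilde x$ carries an ergodic measure in $W$. Therefore
$$50L_1\ell\le\int F(\tilde x)(1+\alpha)\,dt\le\tfrac32L_1(8\ell+T_0),$$
which is impossible if $\ell_0\ge T_0$.

Thus the average of $F$ over $[-\ell_0,\ell_0]$ is at most $\lambda$. By (2.2), $B$ is bounded $\mu$-a.e. by a constant independent of $\mu$. Lower semicontinuity extends the bound to $\Lambda$. □

## 3. Stability under perturbations of the long-run average problem

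Let $\mathcal N$ be the space of $C^1$ functions $q(y)$ with bounded gradient such that $\int q\,d\mu=0$ for all $\mu\in W$. It is a Banach space with the norm $\|\nabla q\|_\infty$. A special role is played by the system
$$y'=f(y)+\varepsilon u,\qquad u\in\mathbf R^m,\quad|u|\le1. \tag{3.1}$$

**Theorem 3.1.** *Under Assumption A, the following are equivalent.*

(a) *For all $U$, $f_1$ and $q$ as in Section 1, the estimate (1.4) holds with some $L$ and $\bar\varepsilon>0$.*

(b) *The set $S$ contains at most countably many equilibria and closed orbits, and for every $q\in\mathcal N$ the system (3.1) satisfies (1.4) with some $L$ and $\bar\varepsilon>0$.*

(c) *The chain recurrent set $R$ is hyperbolic.*

Suppose that (b) holds. Applying (1.4) to $q$ and $-q$, we see that the functionals $q\mapsto\langle q\rangle_x/\varepsilon$, where $x$ is an $\varepsilon$-cycle, are pointwise bounded on $\mathcal N$. By the Banach–Steinhaus theorem there is $L\ge1$ such that
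$$|\langle q\rangle_x|\le L\varepsilon\|\nabla q\|_\infty\quad\text{for all }q\in\mathcal N,\ \varepsilon>0\text{ and }\varepsilon\text{-cycles }x. \tag{3.2}$$

A test function along a nonconstant orbit is *normal* if $p\cdot f\equiv0$. Define $B_\perp\le B$ by using only normal test functions in (2.1). The estimate (2.2) and Lemma 2.4 remain valid for this class, with the same proofs.

Along an orbit we have $(p\cdot f)'=(p'+A^Tp)\cdot f$ and $|(f(y(t)))'|\le C|f|$. Hence any test function $p$ and its normal part $p^\perp=p-(p\cdot f)f/|f|^2$ satisfy
$$|\mathcal Dp^\perp|\le C|\mathcal Dp|/|f|,\qquad\sup|p\cdot f|\le C\|\mathcal Dp\|_2. \tag{3.3}$$

Let $W'$ be the set of ergodic measures in $W$ that are not concentrated at an equilibrium. The next four propositions are proved in Section 4.

**Proposition 3.2.** *If (a) holds, all equilibria and closed orbits in $S$ are nondegenerate.*

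**Proposition 3.3.** *If (3.2) holds and $S$ contains at most countably many equilibria and closed orbits, then all of them are hyperbolic.*

**Proposition 3.4.** *If (3.2) holds and all equilibria and closed orbits in $S$ are hyperbolic, then $\sup_{\mu\in W'}\int B_\perp\,d\mu<\infty$.*

**Proposition 3.5.** *If all equilibria in $S$ are hyperbolic, there are $C$ and $k\ge1$ such that, for every $\mu\in W'$,*
$$|f|^{-1}+B\le C(B_\perp^*)^k\qquad\mu\text{-a.e.}$$

*Proof of Theorem 3.1.*

**1. (a) implies (b).** By Proposition 3.2, the equilibria are isolated, and each closed orbit is isolated among those with nearly the same period. There are thus at most countably many. The rest of (b) is a special case of (a).

**2. (b) implies that $\Lambda$ is hyperbolic.** By Propositions 3.3 and 3.4 and the maximal ergodic theorem, $\mu\{B_\perp^*>\lambda\}\le C/\lambda$ for all $\mu\in W'$. Proposition 3.5 then bounds $\int B^{1/(2k)}d\mu$ uniformly on $W'$. There are finitely many equilibria in $S$, and $B$ is finite at each of them because they are hyperbolic. By Theorem 2.2, $B$ is bounded on $\Lambda$.

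Let $\Lambda'$ be the closure of the union of the supports of the measures in $W'$. Since $B_\perp\le B$, Proposition 3.5 now shows that $|f|\ge c$ on $\Lambda'$.

Suppose that $p$ is a bounded solution of $\mathcal Dp=0$ along an orbit in $\Lambda'$. Applying (2.1) to $(1-|t|/T)_+\,p$ and letting $T\to\infty$ gives $p=0$. Recurrent points are dense in $\Lambda'$, so the flow on $\Lambda'$ is chain recurrent.

We use two known facts. A linear flow over a compact chain recurrent base that has no nonzero bounded orbit has an exponential dichotomy [16]. A compact invariant set without equilibria is hyperbolic if and only if its linear Poincaré flow, induced by $D\varphi_t$ on $\mathbf R^m/\mathbf Rf$, has an exponential dichotomy [6]. The adjoint flow on $f^\perp$ is dual to the linear Poincaré flow. Hence $\Lambda'$ is hyperbolic, and so is $\Lambda$.

**3. (b) implies that $R=\Lambda$.** Suppose not. Take $\delta_1$ from Lemma 2.6(ii) for $\Lambda$, so small that the $\delta_1$-neighborhood of $\Lambda$ lies in $Y$. For some $\delta_2\in(0,\delta_1/2)$ and arbitrarily small $\varepsilon$, there are $\varepsilon$-cycles $x$ not contained in $V=\{\operatorname{dist}(\cdot,\Lambda)<\delta_2\}$. Put $T=\varepsilon^{-1/2}$. We shorten each maximal stay $(t_-,t_+)$ of $x$ in $V$ that is longer than $3T$.

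Partition $V$ into finitely many cells of a small diameter $\delta$, independent of $\varepsilon$. Consider the times $t_-+T+j\le t_+-T$, $j=0,1,\dots$. Starting with $j=0$, jump to the last of these times at which $x$ is in the current cell. Then follow $x$ for one unit of time, and repeat. No cell is used twice. Remove the jumps by linear interpolation on the unit intervals.

The resulting curve $\hat x$ joins $x(t_-)$ to $x(t_+)$ in time at most $2T+C_\delta$, and
$$\hat x'=f(\hat x)+w_0+w_1,\qquad|w_0|\le\varepsilon,\quad|w_1|\le C\delta.$$
Here $w_1$ is supported in an interval $I_0$ at distance at least $T-1$ from both ends. Apply Proposition 2.5 with a constant gauge and $h=-w_1$. On the first and last unit intervals, $|v|\le Ce^{-cT}=o(\varepsilon)$, so we may cut $v$ off there. After the change of time, $\hat x+v$ is a $3\varepsilon$-trajectory with the same endpoints and duration at most $4T$.

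We obtain a $3\varepsilon$-cycle that is outside $V$ at least once in every time interval of length $4T$. Take a smooth $q\ge0$ that vanishes on $\Lambda$ and equals 1 where $\operatorname{dist}(\cdot,\Lambda)\ge\delta_2/2$. Then $q\in\mathcal N$, and its average along the cycle is at least $c/T=c\sqrt\varepsilon$. This contradicts (3.2). Thus (b) implies (c).

**4. (c) implies (a).** Exponential dichotomies and (3.3) show that $B$ is bounded on $R$. Hence Lemma 2.6(ii) provides a constant gauge near $R$. We use Proposition 2.5 with $I_0=I$. Constants may now depend on $f_1$ and $q$.

An admissible solution $x$ of (1.1) is a $C\varepsilon$-trajectory. For small $\varepsilon$, its tail is close to $S$. Closing it up between two returns near any of its limit points gives a $2C\varepsilon$-cycle, so its tail is in fact close to $R$.

On any long interval of the tail, take $h=f(x)-x'$. This gives an orbit arc in $Y$ whose average of $\bar q$ differs from that of $x$ by at most $C\varepsilon$. The limit points of the occupational measures of these arcs belong to $W$. Hence $G^*(\varepsilon)\ge G^*(0)-C\varepsilon$.

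Conversely, take a recurrent generic point of an ergodic measure minimizing $\int\bar q\,d\mu$. It yields a long $\varepsilon$-cycle $x$ near $R$ with $\langle\bar q\rangle_x\le G^*(0)+\varepsilon$. Choose a measurable $u(t)$ with $q(u(t),x(t))=\bar q(x(t))$, and take
$$h=f(x)-x'+\varepsilon(1+\alpha)f_1(u(t),x+v).$$
After the change of time, $(u,x+v)$ is a periodic admissible pair. Its cost is at most $G^*(0)+C\varepsilon$. □

**Corollary 3.6.** *Let Assumption A hold. Suppose that $S$ contains at most countably many equilibria and closed orbits, and that $R$ is not hyperbolic. Then there is $q\in\mathcal N$ for which the system (3.1) satisfies*
$$G^*(0)=0,\qquad\liminf_{\varepsilon\to0}G^*(\varepsilon)/\varepsilon=-\infty.$$
*For this $q$, no Lipschitz $\eta$ satisfies $q+\nabla\eta\cdot f\ge0$ a.e. near $S$.*

*Proof.* The first claim follows from Theorem 3.1, since $G^*(\varepsilon)\le0$. If $\eta$ existed, mollifying it and integrating along the tails of admissible solutions would give $G^*(\varepsilon)\ge-\varepsilon\operatorname{Lip}(\eta)$ for small $\varepsilon$. □

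The corollary applies, for example, to a trapping region of the classical Lorenz attractor. Its closed orbits are hyperbolic, and its equilibrium is not isolated in $R$ (see [19]).

**Remark 3.7.** The perturbations in (a) must be allowed to depend on a control. Take $f(y)=iy-|y|y$ on the unit disc of $\mathbf C$. Its equilibrium is not hyperbolic. For a Lipschitz $f_1(y)$, the perturbed system has an equilibrium $y_\varepsilon=O(\varepsilon)$. The inequality $(|a|a-|b|b)\cdot(a-b)\ge|a-b|^3/2$ shows that $r=|y-y_\varepsilon|$ satisfies $r'\le-r^2/2+C\varepsilon r$. Hence (1.4) holds for every uncontrolled perturbation and every Lipschitz cost.

**Proposition 3.8.** *There is a $C^1$ vector field with $\emptyset\ne S\subset\operatorname{int}Y$ for which (b) holds and (c) fails. For this field, (3.1) satisfies (1.4) for every Lipschitz $q(y)$.*

*Proof.* Take a smooth flow with a suspended horseshoe $S_0$ that is the maximal invariant set in a compact neighborhood $X$. Choose an orbit in $S_0$ homoclinic to a closed orbit. Around an arc $\{w=0\}$ of it, take a flow box with coordinates $(t,w)\in[0,1]\times D$. Here $D$ has a small diameter $\delta$, and its boundary misses $S_0$.

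Add a variable $z\in\mathbf R^2$ and put $Y=X\times\{|z|\le\delta\}$. Outside the box, let $z'=(-z_1,z_2)$. Inside it, apart from a cutoff near the lateral boundary and away from $S_0$, let
$$z'=a(t)(-z_1,z_2)+\psi(t)\Big(\frac\pi2-\frac1{\log(1/r)}\Big)(-z_2,z_1),\qquad r=|(w,z)|.$$
Here $a\ge0$ is smooth, equals 1 near $t=0$ and $t=1$, and vanishes on $[1/4,3/4]$. This field is $C^1$.

Consider the tail of an $\varepsilon$-trajectory. At its $j$-th crossing of the box, let $z^-$ and $z^+$ be the values of $z$ at $t=1/4$ and $t=3/4$. Put $Z_j=|z^-|+|z^+|$, and let $r_j$ be the value of $r$ at $t=1/4$. Let $n_j$ be the time to the nearest other crossing.

If $r_j\le\varepsilon$, then $Z_j\le C\varepsilon$. Otherwise $n_j\ge c\log(1/r_j)$, because the trajectory follows the homoclinic orbit for that long. Up to $O(\varepsilon)$, the vector $z^+$ is $z^-$ rotated by $\pi/2-1/\log(1/r_j)$. Therefore
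$$Z_j\le C\log(1/r_j)\big(\varepsilon+|z_1^-|+|z_2^+|\big).$$
The equation between crossings gives $|z_1^-|+|z_2^+|\le C\varepsilon+Ce^{-n_j}(Z_{j-1}+Z_{j+1})$, where missing crossings contribute zero. For small $\delta$ we get, in both cases,
$$Z_j\le Cn_j\varepsilon+\tfrac14(Z_{j-1}+Z_{j+1}).$$

For entire orbits the first term is absent, and it follows that $S=S_0\times\{0\}$. For $\varepsilon>0$, summation over $j$ shows that the long-run average of $|z|$ is $O(\varepsilon)$. Together with Theorem 3.1 for $S_0$, this gives the lower estimate in (1.4). The control $u=0$ gives the upper one.

There are countably many closed orbits, and $R=S$. Along the homoclinic orbit, however, the linearized flow turns the $z_2$-axis into the $z_1$-axis. A nonzero tangent vector thus decays in both time directions, so $R$ is not hyperbolic. □

## 4. Proofs of Propositions 3.2–3.5

*Proof of Proposition 3.2.* Let $\Gamma\subset S$ be a degenerate equilibrium or closed orbit, and put $\rho=\operatorname{dist}(\cdot,\Gamma)$. There is a nonzero covector field $p$ on $\Gamma$ with $\mathcal Dp=0$.

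There is a $C^1$ function $\eta_0$ near $\Gamma$ such that $\eta_0=0$ and $\nabla\eta_0=p$ on $\Gamma$, and $\nabla\eta_0\cdot f=o(\rho)$. For an equilibrium, take an affine function. For a closed orbit, take local first integrals with these values and gradients on $\Gamma$. They differ by $o(\rho)$, so they can be glued by a partition of unity.

Put $\eta=\eta_0\,\chi(\rho/r)$. Since $|\nabla\rho\cdot f|\le C\rho$, (1.5) gives, for small $r$,
$$|\nabla\eta|\le C,\qquad|\nabla\eta\cdot f|\le C\tau\rho,$$
with $C$ independent of $\tau$. Choose a smooth, compactly supported $f_1(y)$ with $p\cdot f_1\ge1$ on $\Gamma$, and take $q=\rho$. By (1.4), the field $f+\varepsilon f_1$ has an invariant probability measure $\mu_\varepsilon$ with $\int\rho\,d\mu_\varepsilon\le2L\varepsilon$. As $\varepsilon\to0$,
$$0=\int\nabla\eta\cdot(f+\varepsilon f_1)\,d\mu_\varepsilon\ge\varepsilon\big(1-2CL\tau-o(1)\big).$$
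This is false for small $\tau$. □

*Proof of Proposition 3.3.*

**1. An inequality for return maps.** Let $P:O\to P(O)$ be a $C^1$ diffeomorphism between open subsets of a Euclidean space. We consider the property
$$\Big|\frac1k\sum_{i=0}^{k-1}g(z_i)\Big|\le L'\,\|\nabla g\|_\infty\max_i|Pz_i-z_{i+1}|,\qquad g=\eta\circ P-\eta, \tag{4.1}$$
required for all smooth $\eta$ with compact support in $O\cap P(O)$ and all $z_0,\dots,z_k=z_0$ in $O$. It is preserved by translations and dilations of the coordinates.

Let $D$ be a disc of codimension one with center $y$ and radius at most $c|f(y)|$, whose normal makes an angle at most $\pi/4$ with $f(y)\ne0$. For small $c$ and $t_0$, depending only on $f$, the set $\varphi_{[-t_0,t_0]}(D)$ is a flow box. Its coordinates $(t,z)$ satisfy $|\nabla z|\le C$ and $|\nabla t|\le C/|f(y)|$. Let $P:O\to D$ be the first return map on an open set $O\subset D$, with return times at most $T$. Suppose that the box and the returning arcs lie in $Y$.

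Then (4.1) holds with $L'=CLT$. Indeed, take $q=t_0^{-1}\psi(t/t_0)g(z)$. Its integrals along orbits telescope, so $q\in\mathcal N$. Also $\|\nabla q\|_\infty\le C\|\nabla g\|_\infty$, because $|g|\le\|\nabla g\|_\infty\operatorname{diam}D$. Form a cycle from the arcs starting at the $z_i$, moving the coordinate $z$ from $Pz_i$ to $z_{i+1}$ in the part $t<0$ of the box. Now apply (3.2).

Near an equilibrium in $S$, the map $P=\varphi_{t_0}$ satisfies (4.1) with $k=1$. In this case $g\in\mathcal N$, a constant curve $z$ is an $|f(z)|$-cycle, and $|f(z)|\le C|Pz-z|$.

**2. Persistence of degeneracy.** Let maps $P_j$ satisfy (4.1) with $k=1$ and a common $L'$. Suppose that they converge in $C^1$ near 0 to a local diffeomorphism $P$ for which 0 is a degenerate fixed point. We claim that, for large $j$, the maps $P_j$ have degenerate fixed points tending to 0.

Put $M=DP(0)$ and $\Delta_j=P_j-\mathrm{id}$. Take $\eta(z)=(p\cdot z)\chi(z/r)$ with $|p|=1$. By (1.5), for small $r$ and then large $j$, we have $\|\nabla g\|_\infty\le|(M-I)^Tp|+C\tau$. Thus on a small fixed closed ball about 0, for large $j$ and all unit $p$,
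$$|p\cdot\Delta_j|\le L'\big(|(M-I)^Tp|+C\tau\big)|\Delta_j|,\qquad\|D\Delta_j-(M-I)\|\le\tau .$$

Fix $\tau$ with $L'(C+1)\tau\le1/2$. The choice $p=\Delta_j/|\Delta_j|$ shows that $|\nabla|\Delta_j||\ge1/(2L')$ wherever $\Delta_j\ne0$. A minimizer of $|\Delta_j(z)|+|z|/(4L')$ on the ball tends to 0, and so it must be a zero of $\Delta_j$.

The choice $p\in\ker(M-I)^T$ gives $|p\cdot\Delta_j|\le|\Delta_j|/2$. Hence $\Delta_j$ is not locally onto at this zero, and the fixed point is degenerate.

**3. Equilibria and roots of unity.** Let $P$ be the return map of a closed orbit, with fixed point 0. Suppose that $M=DP(0)$ has a primitive $k$-th root of unity as an eigenvalue. Choose a real vector $z^0\ne0$ of exact period $k$ under $M$.

For small $\rho$, consider the disc with center $\rho z^0$ and radius $c\rho$. On a proportionally smaller concentric disc, the first return map to it is $P^k$. After translation and dilation by $1/\rho$, these maps converge to $M^k$. By Step 2, $P^k$ has degenerate fixed points at distance $o(\rho)$ from $\rho z^0$. For $k=1$, the same argument applies to $\varphi_{t_0}$ at a degenerate equilibrium.

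The case $k=1$ shows that the locally closed set of degenerate fixed points has no isolated points. If it were nonempty, it would be uncountable. So $S$ contains no degenerate equilibrium or closed orbit. The case $k>1$ would produce a degenerate closed orbit, so it is excluded too.

Suppose next that $A(o)$ has a nonzero purely imaginary eigenvalue at an equilibrium $o\in S$. The fields $f(o+\rho z)/\rho$ converge locally in $C^1$ to $A(o)z$, which has a degenerate closed orbit. Their return maps near this orbit satisfy (4.1) with a common $L'$. Step 2 again produces degenerate closed orbits in $S$. Hence all equilibria in $S$ are hyperbolic.

**4. The remaining multipliers.** Let $M$ be as in Step 3. Suppose that $M^Tp=\lambda p$, where $p$ is a complex unit vector, $|\lambda|=1$, and $\lambda$ is not a root of unity. As the limit of the maps $P(\rho z)/\rho$, the map $M$ satisfies (4.1).

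For infinitely many $k$ there is a primitive $k$-th root of unity $\lambda_k$ with $|\lambda_k-\lambda|\le2\pi/k^2$. For large such $k$, define a unit vector $a_k$ and a number $\delta_k>0$ by
$$(\lambda_kI-M)a_k=\delta_k\lambda_k\bar p .$$
Multiplication by $p^T$ gives $\delta_k\le2\pi/k^2$. The limit points of $a_k$ are eigenvectors for the nonreal eigenvalue $\lambda$. Hence the $k$ points $z_i=\operatorname{Re}(\lambda_k^ia_k)$ are $c/k$-separated. With $p_i=\operatorname{Re}(\lambda_k^i\bar p)$, we have
$$z_{i+1}-Mz_i=\delta_kp_{i+1},\qquad M^Tp_{i+1}=p_i+O(k^{-2}),\qquad\sum_{i=0}^{k-1}|p_i|^2=\frac k2 .$$

Take $\eta(z)=\sum_ip_i\cdot(z-z_i)\,\chi((z-z_i)/r)$, where $r$ is a small constant times $1/k$. For large $k$, we get $\sum g(z_i)=-k\delta_k/2$. Since $\delta_k/r\to0$, (1.5) gives $\|\nabla g\|_\infty\le C\tau+o(1)$. Then (4.1) yields $1/2\le CL'\tau$, which is false for small $\tau$. □

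The two remaining proofs use the following observation.

**Lemma 4.1.** *Let $\mu\in W'$. Along $\mu$-almost every orbit, neither the adjoint equation $p'+A^Tp=0$ nor the linear Poincaré flow has a nonzero solution in $L^2(\mathbf R)$.*

*Proof.* For either equation, let $h_N(y)$ be the maximum of $|p(0)|^2/\int_{-N}^N|p|^2$ over nonzero solutions. Let $(p_i)$ be a basis of solutions that is orthonormal in $L^2(0,N)$. Then $h_N(y(t))\le\sum|p_i(t)|^2$ on $[0,N]$. By invariance, $\int h_N\,d\mu\le m/N$. Thus $h_N$ decreases to zero a.e. □

*Proof of Proposition 3.4.* In this proof $C$ and $c$ depend only on $f$. Write $\Phi(t)=D\varphi_t(y)$ and $\xi=p'+A^Tp$. The normal test functions are those of the form $p=\Phi^{-T}a$ with $a(t)\perp f(y)$, and for them $\xi=\Phi^{-T}a'$.

For an integer $T\ge1$, let $H_T$ be the Euclidean space of sequences $\zeta=(\zeta_0,\dots,\zeta_{T-1})$ with $\zeta_j\perp f(y(j))$ and $\sum\Phi(j)^T\zeta_j=0$. Each $\zeta$ defines a normal test function $p_\zeta$, supported in $[1/4,T-1/4]$, through
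$$a'(t)=\sum_j\psi(t-j)\Phi(j)^T\zeta_j .$$
Call $p_\zeta$ *standard* if $\max|\zeta_j|\le1$. In that case $|\xi|\le C$. Define
$$b_T(y)=\max\int_0^T|p|\,dt,\qquad\gamma_T(y)=\max\int_0^T\xi\cdot v\,dt .$$
The maxima are over standard $p$ and over $v$ with $v(0)=v(T)=0$ and $|v'-Av|\le1$. These functions are nonnegative, bounded and Borel. Steps 1–4 establish
$$\int b_T\,d\mu\le CLT. \tag{4.2}$$
This will hold for all $T$ if $\mu\in W'$ is not carried by a closed orbit. It will hold for $T=\lceil\Pi\rceil-1$ if $\mu$ is carried by a closed orbit of least period $\Pi>2$.

**1. Costs concentrated near an arc.** Let $Z_0\subset S$ be a compact set of points whose orbits are injective on $[0,T]$. There is $\kappa\in(0,1)$ with the following property. For all small $r$, all $y\in Z_0$ and all standard $p$, some $q\in\mathcal N$ is supported within $r$ of $y([1/4,T-1/4])$ and satisfies
$$\|\nabla q\|_\infty\le C,\qquad|q|\le Cr,\qquad q(y(t)+h)=\xi(t)\cdot h+o(|h|). \tag{4.3}$$
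The last relation holds for $t\in[0,T]$ and $|h|\le\kappa r$, uniformly as $r\to0$.

To see this, use the coordinates $(t,z)\mapsto\varphi_t(y+z)$, $z\perp f(y)$. They are defined on a tube whose radius is uniform over $Z_0$. Put
$$q=(a'(t)\cdot z)\,\chi(C_Tz/r),$$
with a large constant $C_T$. This is the derivative along the flow of the compactly supported function $(a(t)\cdot z)\chi(C_Tz/r)$, so $q\in\mathcal N$. Its gradient is $\chi\,\xi(t)+O(\tau)+o(1)$. The term $O(\tau)$ is absent where $\chi=1$. Choosing $\tau$ small in terms of $Z_0$ and $T$ gives (4.3).

**2. Closed orbits.** Let $p$ attain $b_T(y)$. Put $w=-p/|p|$, with $w=0$ where $p=0$. By nondegeneracy, there are a $\Pi$-periodic $v$ and a constant $\alpha$ with $v'=Av+\alpha f+w$. After a linear change of time, $y(t)+\varepsilon v(t)$ is a $2\varepsilon$-cycle for small $\varepsilon$.

Take $q$ from Step 1, with $r$ a large multiple of $\varepsilon$. Its integral along the cycle is
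$$\varepsilon\int\xi\cdot v\,dt+o(\varepsilon)=\varepsilon\, b_T(y)+o(\varepsilon).$$
Now (3.2) gives (4.2).

**3. Aperiodic measures.** We prove that
$$\int\gamma_T\,d\mu\le CLT. \tag{4.4}$$
The idea is to cut a long orbit into cycles on which the costs of Step 1 do not interfere with each other.

Let $Z_0\subset S$ be a compact set of nonperiodic points, with $\mu(Z_0)$ close to 1. The functions $v$ in the definition of $\gamma_T$ are uniformly bounded. Choose $r$ to be a fixed multiple of $\varepsilon$ such that $\varepsilon|v|\le\kappa r$ for all of them. Choose $K$ such that, for $0\le t\le T$, the map $\varphi_{-t}$ takes points at distance at most $3r$ to points at distance at most $K\varepsilon$.

Let $Z$ be the compact set of $y\in Z_0$ at which every adjoint solution satisfies
$$\int_{-N}^N|p|\,dt\ge K|p(0)|. \tag{4.5}$$
An integrable adjoint solution is bounded, and hence square integrable. Lemma 4.1 and compactness of the unit sphere therefore give $\mu(Z_0\setminus Z)\to0$ as $N\to\infty$. So it suffices to prove (4.4) with the integral taken over $Z$, for fixed $N$. Fix a recurrent $y\in Z$ at which the ergodic theorem holds for $\gamma_T1_Z$. All limits below are as $\varepsilon\to0$.

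*Cutting.* Call $[s,t]$ a *loop* if $t-s\ge2N$, $|y(s)-y(t)|\le K\varepsilon$, and at least one of $y(s),y(t)$ is in $Z$. Take a loop $[0,n]$ with $n\ge1/\varepsilon$. Extend it to a maximal family of loops in $[0,n]$ such that any two are nested or disjoint, and all endpoints are at least $2N$ apart. Let $k$ be the number of members.

From each member remove the smaller members that it contains, and glue the remaining intervals in cyclic order. This gives $k$ circles of total length $n$. On each of them, $y(\cdot)$ has jumps of size at most $K\varepsilon$, separated by at least $2N$ in time.

The length of the shortest circle tends to infinity, since otherwise a limit would give a periodic point in $Z$. Hence $k=o(n)$. Call a time *free* if it is farther than $2N+T$ from all endpoints. The times that are not free form $O(k)$ intervals of total length $o(n)$.

*Removing the jumps.* Within time $N$ of a jump, the curve is $O(\varepsilon)$-close to the orbit of a point $z\in Z$. The convex set
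$$\Big\{\int_{-N}^ND\varphi_t(z)^{-1}w(t)\,dt:\ |w|\le\varepsilon\Big\}$$
has support function $p(0)\mapsto\varepsilon\int_{-N}^N|p|\,dt$. By (4.5), it contains the ball of radius $K\varepsilon$.

We can thus cancel the jump by adding a function $h=O(\varepsilon)$ that vanishes at $\pm N$ and solves $h'=A(\varphi_tz)h+w$ away from the jump. The new curve solves the reduced system up to an error $\varepsilon+o(\varepsilon)$.

*Displacing the blocks.* By averaging, there is $s_0\in[0,T)$ such that the sum of $(\gamma_T1_Z)(y(s))$ over $s\in(s_0+T\mathbf Z)\cap[0,n]$ is at least $T^{-1}\int_0^n(\gamma_T1_Z)(y(t))\,dt$. Retain those blocks $[s,s+T]$ that consist of free times and have $y(s)\in Z$. Then
$$\sum_{\text{retained}}\gamma_T(y(s))\ge\frac nT\int_Z\gamma_T\,d\mu-o(n). \tag{4.6}$$
For each retained block, take a pair $(p_s,v_s)$ attaining $\gamma_T(y(s))$, and the corresponding cost $q_s$ from Step 1. Add $\varepsilon v_s$ to the curve on that block. Each circle now carries a $2\varepsilon$-cycle.

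*Separation.* Let $[s,s+T]$ be retained, and let $t\notin[s,s+T]$ be a free time on the same circle. We claim that
$$|y(t)-y(s+t')|>3r\qquad\forall t'\in[1/4,T-1/4].$$
Otherwise $s'=t-t'$ satisfies $|y(s')-y(s)|\le K\varepsilon$ and $|s'-s|\ge1/4$. Since $Z$ is compact and has no periodic points, $|s'-s|\ge2N$ for small $\varepsilon$. The times $s$ and $s'$ lie on the same circle, farther than $2N$ from all endpoints. The interval between them could therefore be added to the family of loops. This contradicts maximality.

Consequently, the costs $q_s$ belonging to one circle have disjoint supports, so their sum has gradient at most $C$. Each $q_s$ also vanishes along that cycle at all free times outside its own block. The times that are not free contribute $O(r)\,o(n)=o(\varepsilon n)$ in total.

Apply (3.2) on each circle to the sum of its costs, multiply by its length, and add the results. By (4.3),
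$$\varepsilon\sum_{\text{retained}}\gamma_T(y(s))\le CL\varepsilon n+o(\varepsilon n).$$
Together with (4.6), this proves (4.4).

**4. From $\gamma_T$ to $b_T$.** For $0\le i<J$, let $p_i$ attain $b_T(y(iT))$ on $[iT,(i+1)T]$. Put $w_i=-p_i/|p_i|$, as in Step 2. Consider the vectors $\sigma\in[-1,1]^J$ for which the solution of
$$v'=Av+\sum\sigma_iw_i,\qquad v(0)=0,$$
vanishes at $JT$. They form a nonempty polytope cut out by $m$ linear equations. At a vertex, all but at most $m$ coordinates equal $\pm1$. The function $p=\sum\sigma_ip_i$ is standard, and so
$$\gamma_{JT}(y)\ge\sum\sigma_i^2\,b_T(y(iT))\ge\sum b_T(y(iT))-m\sup b_T .$$
Integrate, use (4.4), divide by $J$ and let $J\to\infty$. This gives (4.2).

**5. From $b_T$ to $B_\perp$.** Define $\beta_T$ in the same way as $B_\perp$, using only test functions supported in $[-T/4,T/4]$. Let $K_t:H_T\to\mathbf R^m$ be the map $\zeta\mapsto p_\zeta(t)$.

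Given a normal test function $p=\Phi^{-T}a$ on $[0,T]$ with $\|\xi\|_2\le1$, put $\zeta_j=\Phi(j)^{-T}(a(j+1)-a(j))$. Then $\zeta\in H_T$ and $|\zeta|\le C$. The functions $p$ and $p_\zeta$ agree at the integers, so $|p-p_\zeta|\le C$. Hence
$$\beta_T(y(t))\le C(1+\|K_t\|),\qquad T/4\le t\le3T/4 .$$

Choose orthonormal bases in the spaces $f(y(j))^\perp$, and let $\zeta^0$ have independent uniform $\pm1$ coordinates in these bases. Let $\zeta$ be its orthogonal projection onto $H_T$. The codimension of $H_T$ is at most $m$, so $\mathbf E|\zeta-\zeta^0|^2\le m$. Therefore $\mathbf E\max|\zeta_j|\le2\sqrt m$. Khintchine's inequality gives $\mathbf E|K_t\zeta|\ge c\|K_t\|$. It follows that $\int_0^T\|K_t\|\,dt\le Cb_T(y)$. By (4.2) and invariance,
$$\int\beta_T\,d\mu\le CL. \tag{4.7}$$

For aperiodic $\mu$, let $T\to\infty$. Since $\beta_T$ increases to $B_\perp$, we get $\int B_\perp d\mu\le CL$.

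For a closed orbit, (4.7) and Jensen's inequality give $\int\beta_T^{-2}dt\ge cT/L^2$ over every time interval of length $T/4$. This exceeds 64 once $\Pi$ exceeds a constant $\Pi_0$. Then $\beta_T$ is a gauge on $\mathbf R$ for normal test functions, and Lemma 2.4 gives $B_\perp\le7\beta_T$.

Only finitely many closed orbits in $S$ have period at most $\Pi_0$. Otherwise a sequence of them would converge to a hyperbolic equilibrium or closed orbit, which is an isolated invariant set. On each of these finitely many hyperbolic orbits, $B_\perp$ is bounded. □

*Proof of Proposition 3.5.* Take $y$ on a nonconstant orbit that is recurrent in both time directions and satisfies the conclusion of Lemma 4.1. We may assume that $\lambda=B_\perp^*(y)$ is finite.

**1. A dual estimate.** The functions $\xi=p'+A^Tp$, with $p$ normal, are dense among the $L^2$ sections of $f^\perp$ along the orbit. Indeed, a section orthogonal to all of them is a solution of the linear Poincaré flow.

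Let $v$ be compactly supported and piecewise Lipschitz, with jumps parallel to $f$. Put $w=v'-Av$ between the jumps. For normal $p$ we have $\int\xi\cdot v=-\int p\cdot w$. Hence
$$\|v^\perp\|_2\le\int B_\perp(y(t))\,|w(t)|\,dt. \tag{4.8}$$

**2. Passages near an equilibrium.** Suppose that $|f(y)|$ is small. Then $y$ is near one of the finitely many equilibria in $S$. Let $[t_-,t_+]\ni0$ be the maximal interval on which the orbit stays in a fixed small closed ball about it. This interval is finite by recurrence. Let $|f(y(t))|$ attain its minimum $\rho$ on it at $t_*$. The distance from $t_*$ to $t_\pm$ is at least $T+1$, where $T=c\log(1/\rho)$.

Exponential dichotomies persist under uniformly small perturbations of the coefficients [5]. So $v'=Av$ has a dichotomy on $[t_-,t_+]$ with uniform constants. Decompose its solution $f(y(t))$ as $f^s(t)+f^u(t)$.

Both $|f^s(t_*)|$ and $|f^u(t_*)|$ lie between $c\rho$ and $C\rho$. The upper bound follows from the boundedness of the projections. If a lower bound failed, $|f|$ would be less than $\rho$ a bounded time before or after $t_*$. It follows that $|f(y(t))|\ge c\rho e^{c|t-t_*|}$ on the interval, and hence $|t_*|\le C\log(1/\rho)$.

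Put $v=f^s/\rho$ for $t>t_*$ and $v=-f^u/\rho$ for $t<t_*$. Cut it off linearly on $T\le|t-t_*|\le T+1$. Its jump is parallel to $f$, and $|w|\le Ce^{-cT}$. The angle between the stable and unstable spaces is bounded below, so $\|v^\perp\|_2\ge c$. Now (4.8) gives $c\le C\lambda\rho^c\log(1/\rho)$. Thus, for a constant $k_0$,
$$|f(y)|^{-1}\le C\lambda^{k_0}. \tag{4.9}$$
This inequality is trivial if $|f(y)|$ is not small.

**3. The bound on $B$.** We have $B_\perp^*(y(t))\le(1+|t|)\lambda$. Applying (4.9) at $y(t)$ gives
$$|f(y(t))|^{-1}\le C\big((1+|t|)\lambda\big)^{k_0}.$$
The function $B_\perp(y(t))$ is a gauge for normal test functions. By Jensen's inequality, its distance satisfies $d(0,t)\ge|t|/(4\lambda^2)$ for $|t|\ge1$. For any test function $p$, Lemma 2.4 and (3.3) give
$$|p^\perp(0)|\le C\lambda\,\sup_t\Big(e^{-c|t|/\lambda^2}\big((1+|t|)\lambda\big)^{k_0}\Big)\|\mathcal Dp\|_2\le C\lambda^{3k_0+1}\|\mathcal Dp\|_2 .$$
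By (3.3) and (4.9), also $|p(0)-p^\perp(0)|\le C\lambda^{k_0}\|\mathcal Dp\|_2$. The proposition follows with $k=3k_0+1$. □
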